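# The label cost of limited memory in online active classification with linear label noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Online active learners with proven label bounds on arbitrary instance sequences usually keep a $d\times d$ correlation matrix. Learners designed for high-dimensional data keep only a few vectors. We study what this saving costs in labels. The instances are fixed in advance, the labels follow the linear noise model with a small margin $\varepsilon$, the stream has length $T\ge(d/\varepsilon^2)^{20}$, and the regret must be at most $T^{1/10}$. With a full matrix, $\tilde O(d/\varepsilon^2)$ labels are known to suffice. We prove that if $d\ge\varepsilon^{-4}\ln^2T$, every learner with $S\le d^2$ bits of memory needs $\Omega\big((d/\varepsilon^2)\min\{\varepsilon^{-2},d/\sqrt S\}\big)$ labels. We also give a learner that uses $\tilde O(d)$ bits and $\tilde O(d/\varepsilon^4)$ labels. The label complexity is therefore $\tilde\Theta(d/\varepsilon^4)$ for every memory size from nearly linear up to $\varepsilon^4d^2$. For almost linear memory and polynomially long streams, a second lower bound shows that the exponent 4 is optimal at all polynomially small margins. The results extend to multiclass classification.

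**Keywords** Online active learning · Selective sampling · Label complexity · Memory lower bounds · High dimensional data

## 1 Introduction

An online classifier receives instances one at a time and predicts the label of each. In online *active* classification, also called selective sampling, it sees a label only if it asks for it. The aim is to predict almost as well as the best classifier while asking rarely. On high-dimensional streams a third resource matters, namely the memory kept between rounds.

One line of work puts efficiency first. Cesa-Bianchi et al. (2006) query with a probability that decreases with the predictive margin. Zhai et al. (2022) add a feature-based score computed from a diagonal matrix, because a full correlation matrix is too large for their data. Their learners store $O(d)$ numbers and come with mistake bounds. The number of queries is left unbounded, as their Remark 4 points out.

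A second line of work bounds the number of queries, assuming that the expected label is a linear function of the instance. On any sequence fixed in advance, Cesa-Bianchi et al. (2009) reach accuracy $\varepsilon$ with $\tilde O(d/\varepsilon^2)$ labels. Later work refines these guarantees and covers adaptive adversaries, several classes and general function classes (Orabona and Cesa-Bianchi, 2011; Dekel et al., 2012; Agarwal, 2013; Sekhari et al., 2023). These query rules use a full matrix or the past queried instances. Matrix sketches save memory in the related bandit problem, but their guarantees depend on spectral decay (Kuzborskij et al., 2019).

This leaves a basic question. Can a better query rule give a learner with a few vectors the label efficiency of a full matrix? If not, how many more labels does it need?

Known memory lower bounds do not answer this. They concern passive learning (Dagan et al., 2019; Sharan et al., 2019) or oracle calls in optimization (Marsden et al., 2022; Blanchard, 2024; Menart et al., 2026). In our setting, one vector already gives small regret if every label is supplied, so memory is needed only to save labels. Hopkins et al. (2021) study active learning with bounded memory, but their focus is on algorithms with enriched queries.

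We answer the question in the linear noise model, for long streams that are fixed in advance and have a small margin $\varepsilon$. There are three contributions.

1. When $d\ge\varepsilon^{-4}\ln^2T$, every learner with small regret and at most $\varepsilon^4d^2$ bits needs $\Omega(d/\varepsilon^4)$ labels. Approaching the full-matrix rate requires nearly quadratic memory. No restriction is placed on the query rule, the updates or the running time.
2. When the memory is almost linear and $\ln T$ is at most a small power of $d$, the condition $d\ge\varepsilon^{-4}\ln^2 T$ can be dropped. The exponent 4 cannot be lowered at any margin that is polynomially small in $d$.
3. A first-order learner attains $\tilde O(d/\varepsilon^4)$ labels with $\tilde O(d)$ bits. Its time per round is nearly linear in the number of nonzero features, and its regret does not depend on $d$.

Section 2 fixes notation. Section 3 presents the model, the learner and the bounds for binary classification. Section 4 treats several classes, and Sect. 5 concludes. The main proofs are in the appendices.

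## 2 Notation

We write $[n]=\{1,\dots,n\}$ and $L=\ln T$. The Euclidean norm is $\|\cdot\|$, and $\Pi_U$ is the orthogonal projector onto a subspace $U$. Entropy, mutual information and the divergence $\mathrm{KL}$ are measured in nats. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $L$. The standard Gaussian measure is $\gamma$, and $\|f\|_p$ is the norm of $L^p(\gamma)$.

A centered Gaussian vector in $\mathbb R^n$, with $n\le d$ and covariance at most $I$, has squared norm above $3d$ with probability at most $e^{-0.4d}$. We also use two classical results.

**Claim 1** (Davidson and Szarek, 2001) *An $n\times k$ standard Gaussian matrix has operator norm above $\sqrt n+\sqrt k+t$ with probability at most $e^{-t^2/2}$. If $k\le n$, its least singular value has expectation at least $\sqrt n-\sqrt k$.*

**Claim 2** (hypercontractivity; Nelson, 1973) *Let $X,X'$ be jointly Gaussian, each with law $\gamma$, with $\mathbb E[XX'^\top]=\tau I$. If $p_1,p_2\ge1$ and $\tau^2\le(p_1-1)(p_2-1)$, then $\mathbb E[f_1(X)f_2(X')]\le\|f_1\|_{p_1}\|f_2\|_{p_2}$ for all $f_1,f_2\ge0$.*

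## 3 Online active learning for binary classification

### 3.1 Problem definition

A *stream* consists of a target $u$ and instances $x_1,\dots,x_T$ in the unit ball of $\mathbb R^d$, all fixed in advance. The labels $y_t\in\{-1,+1\}$ are independent, with
$$\mathbb E[y_t]=\Delta_t:=u^\top x_t .$$
Let $T_\varepsilon$ be the number of rounds with $|\Delta_t|<\varepsilon$. An *$\varepsilon$-stream* is a stream with $T_\varepsilon=0$.

In round $t$ the learner sees $x_t$, predicts $\hat y_t$, and decides whether to query $y_t$. Let $N_T$ be its number of queries. Its regret is
$$R_T=\sum_{t=1}^T|\Delta_t|\,\mathbb 1[\hat y_t\ne\operatorname{sgn}\Delta_t].$$
Thus $\mathbb E[R_T]$ is its expected number of mistakes minus that of the Bayes classifier.

An *$S$-bit learner* carries only a state in $\{0,1\}^S$ from one round to the next. It knows $d,\varepsilon,T$ and $t$, and it has free access to a random string $\omega$. Its decisions and its next state are arbitrary measurable functions of these, its current state, and what it has seen in the current round.

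The *label complexity* $Q(S)$ is the infimum of $\sup\mathbb E[N_T]$ over all $S$-bit learners with $\sup\mathbb E[R_T]\le T^{1/10}$. Both suprema range over $\varepsilon$-streams. Whenever $Q(S)$ is discussed, we assume
$$T\ge(d/\varepsilon^2)^{20}.\tag{1}$$
The exponents $1/10$ and $20$ have not been optimized.

### 3.2 The full-matrix method

We first restate the guarantee of Cesa-Bianchi et al. (2009) in terms of bits. Round the instances toward zero to multiples of $T^{-2}$. Store $A=I+\sum x_sx_s^\top$ and $\sum y_sx_s$, summed over queried rounds. This takes $O(d^2L)$ bits. Predict the sign of $x_t^\top A^{-1}\sum y_sx_s$, and query when $x_t^\top A^{-1}x_t>\varepsilon^2/(100L)$.

Each query multiplies $\det A$ by more than $1+\varepsilon^2/(100L)$, and $\det A\le(1+T)^d$. Hence $N_T=O(dL^2/\varepsilon^2)$. In any other round, the bias is at most $\varepsilon/10$ and rounding contributes $O(\sqrt{dT}/T^2)$. By Hoeffding's inequality, the noise exceeds $\varepsilon/2$ with probability at most $2T^{-12}$. So $\mathbb E[R_T]\le N_T+1$ on $\varepsilon$-streams. For large $T$, it follows that $O(d^2L)$ bits give $Q(S)=O(dL^2/\varepsilon^2)$.

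### 3.3 A learner with nearly linear memory

Our learner uses the least mean squares (LMS) update of Widrow and Hoff (1960). The error $w-u$ of LMS is a sum of label noise and a bias, and each update multiplies the bias by $I-\eta xx^\top$. We apply the same maps to a few random vectors, called *probes*. If all probes are nearly orthogonal to $x_t$, the bias at $x_t$ should be small.

This reasoning is valid only if the training instances were chosen independently of the probes. We therefore use several layers. Each layer trains on a random sample of the instances that the layers above it have rejected.

**Algorithm 1: Layered LMS with probes**

**Input:** $\varepsilon\in(0,1]$ and $T\ge2$. Set $J=\lceil\log_2T\rceil$, $K=\lceil32L\rceil$ and $\eta=\varepsilon^2/(96L)$.

**Initialization:** for each $j\in[J]$, set $w_j=0$ and draw independent uniform probes $z_{j,1},\dots,z_{j,K}\in\{-1,+1\}^d$.

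**For** $t=1,\dots,T$:

1. Compute $v_{t,j}=\frac1K\sum_i(z_{j,i}^\top x_t)^2$ for each $j$.
2. Let $j_t$ be the largest $j$ with $v_{t,j}\le\varepsilon^2/64$, or $j_t=1$ if there is none.
3. Predict $\hat y_t=\operatorname{sgn}(w_{j_t}^\top x_t)$.
4. Draw $I_t$, equal to $j\in[J]$ with probability $2^{-j}$ and to $0$ otherwise.
5. If $I_t\ge j_t$, query $y_t$ and update only the layer $j=I_t$:
$$w_j\leftarrow w_j+\eta(y_t-w_j^\top x_t)x_t,\qquad z_{j,i}\leftarrow z_{j,i}-\eta(z_{j,i}^\top x_t)x_t\quad(i\in[K]).$$
Round each changed coordinate toward zero to a multiple of $1/\lceil32Td/\varepsilon\rceil$.

The score $v_{t,j}$ plays the role of the diagonal score of Zhai et al. (2022). Measuring uncertainty with random targets is an idea of Burda et al. (2019) and Ash et al. (2022), among others. The layers borrow from the independent stages of Auer (2002) and the repeated halving of Cohen et al. (2015).

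### 3.4 Theoretical analysis

**Theorem 1** *On every stream, Algorithm 1 satisfies*
$$\mathbb E[N_T]=O\!\left(\frac{d\ln^2T}{\varepsilon^4}\right),\qquad \mathbb E[R_T]\le\varepsilon T_\varepsilon+O\!\left(\frac{\ln T}{\varepsilon^3}\right).$$
*It stores $O(dL^2\ln(Td/\varepsilon))$ bits. A round with $d'\ge1$ nonzero features takes $O(d'L^2)$ arithmetic operations.*

The next two theorems are the main results. They show that the fourth power is forced by the memory.

**Theorem 2** *There are absolute constants $c,\varepsilon_0\in(0,1)$ with the following property. If $\varepsilon\le\varepsilon_0$, $d\ge\varepsilon^{-4}\ln^2T$, $1\le S\le d^2$ and (1) holds, then*
$$Q(S)\ge c\,\frac{d}{\varepsilon^2}\,\min\left\{\frac1{\varepsilon^2},\frac d{\sqrt S}\right\}.$$

**Theorem 3** *For every $B\ge1$ and $\alpha\in(0,1)$ there is $\delta>0$ such that the following holds for all large $d$. If $d^{-B}\le\varepsilon\le\varepsilon_0$, $1\le S\le d^{1+\delta}$, $\ln T\le d^\delta$ and (1) holds, then*
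$$Q(S)\ge c\,d/\varepsilon^{4-\alpha}.$$

Under (1), the regret in Theorem 1 is below $T^{1/10}$ on $\varepsilon$-streams once $T$ is large. Theorems 1 and 2 therefore give the following.

**Corollary 1** *There is an absolute constant $c'$ such that, if $\varepsilon\le\varepsilon_0$, (1) holds and $c'd\ln^3T\le S\le\varepsilon^4d^2$, then*
$$c\,d/\varepsilon^4\le Q(S)\le c'd\ln^2T/\varepsilon^4 .$$

**Remark 1** In the range of Corollary 1, additional memory saves at most a logarithmic factor in labels. Beyond it, Theorem 2 still applies. Under its assumptions, using only $\lambda d/\varepsilon^2$ labels, with $1\le\lambda<c/\varepsilon^2$, requires $S\ge c^2d^2/\lambda^2$.

**Remark 2** The lower bounds cover diagonal, block-diagonal and sketched methods whose finite-precision state fits in $S$ bits. They also cover every way of combining margin-based and feature-based scores. Algorithm 1 never uses the predictive margin when it queries. In the range of Corollary 1, using it can thus improve the worst-case label count by at most $O(\ln^2T)$.

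**Remark 3** For $S\le\varepsilon^4d^2$, the stream in Theorem 2 has about $\varepsilon^{-2}$ phases. Each phase adds about $\varepsilon^2d$ random directions and draws instances isotropically from the enlarged space. A learner that remembers the old space pays $\varepsilon^{-2}$ labels per new direction. A learner that has forgotten it must pay for all $d$ directions again. If it does not, we plant rare instances of the opposite class that it cannot recognize.

**Remark 4** The planting step adapts the needle problem from streaming (Andoni et al., 2008; Lovett and Zhang, 2023). Theorem 3 reuses dimensions through a hierarchy of hidden subspaces, an idea Blanchard (2024) used for feasibility problems. Hypercontractivity was applied to random subspaces by Klartag and Regev (2011).

## 4 Extension to online multiclass classification

### 4.1 Problem setting

There are now $C\ge2$ classes, and $\mathbb P(y_t=i)=u^{(i)\top}x_t$ with $\|u^{(i)}\|\le1$. The regret of a round is the probability of the best class minus that of the predicted class. Let $T_\varepsilon$ count the rounds in which the two largest probabilities differ by less than $\varepsilon$.

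Run Algorithm 1 with $\varepsilon/2$ in place of $\varepsilon$ and $\ln(CT)$ in place of $L$. Each layer keeps one predictor per class, trained on $\mathbb 1[y_t=i]$, and predicts the class with the largest score. The probes are shared by all classes.

### 4.2 Theoretical analysis

**Theorem 4** *This learner stores $O(dL(C+\ln(CT)))$ numbers and satisfies*
$$\mathbb E[N_T]=O\big(dL\ln(CT)/\varepsilon^4\big),\qquad\mathbb E[R_T]\le\varepsilon T_\varepsilon+O\big(C\ln(CT)/\varepsilon^3\big).$$
*Under their respective assumptions, Theorems 2 and 3 hold for $C$ classes in dimension $d+1$.*

*Proof* The query count is that of Appendix A. Rounds with regret below $\varepsilon$ contribute at most $\varepsilon T_\varepsilon$. A round with regret $r\ge\varepsilon$ has a class whose score is wrong by at least $r/2$. Outside the failure events of Appendix A, applied to each class, this happens only in layer 1, and that class has bias at least $r/4$. So $r$ is at most $16/\varepsilon$ times the sum of the squared biases. These sums have expected total at most $2C/\eta$.

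For the lower bounds, map a binary stream to the instances $(1,x_t)/\sqrt2$ and the targets $(1,\pm u)/\sqrt2$. Give the other classes the target $0$. Margins are preserved, and predicting another class costs at least $|\Delta_t|$. ∎

## 5 Conclusion

Under linear label noise, a learner with nearly linear memory can keep both its regret and its label count polylogarithmic in the stream length. On long high-dimensional streams, it must nevertheless use about $\varepsilon^{-2}$ times as many labels as a full-matrix learner, and Algorithm 1 pays this price up to logarithmic factors.

Several cases remain open. We have no matching upper bound for $\varepsilon^4d^2\ll S\ll d^2$. When $d<\varepsilon^{-4}$, we determine the exponent only for almost linear memory. The hard streams are also dense and change over time, so sparse or identically distributed instances may allow better rates.

## Appendix A: Proof of Theorem 1

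For $\|x\|\le1$ and $0<\eta\le1$, expanding the square gives
$$\|(I-\eta xx^\top)z\|^2\le\|z\|^2-\eta(z^\top x)^2.\tag{2}$$
Say that round $t$ *reaches* layer $j$ if $j\ge j_t$. Given the past, such a round updates layer $j$ with probability $2^{-j}$.

**Queries.** Rounding toward zero does not increase norms. By (2), the values $v_{t,j}$ over the updates of layer $j$ sum to at most $d/\eta$. Over all rounds that reach layer $j$, their expected sum is therefore at most $2^jd/\eta$.

A round that reaches layer $j-1$ also reaches layer $j$ and has $v_{t,j}>\varepsilon^2/64$. Hence layer $j-1$ receives at most $128d/(\eta\varepsilon^2)$ updates in expectation. Layer $J$ receives at most $T2^{-J}\le1$. Summing over the layers bounds $\mathbb E[N_T]$.

**Accuracy.** Fix $t$ and $j$. Condition on all the $I_s$ and on the initial probes of the layers above $j$. This fixes the rounds $s_1<\dots<s_n<t$ that update layer $j$. It leaves the labels and the initial probes $z^0_{j,i}$ with their original law.

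Put $B_i=I-\eta x_{s_i}x_{s_i}^\top$ and $P=B_n\cdots B_1$. Without rounding, these updates give $z_{j,i}=Pz^0_{j,i}$ and
$$w_j^\top x_t-\Delta_t=-x_t^\top Pu+\sum_{i=1}^na_i(y_{s_i}-\Delta_{s_i}),\qquad a_i=\eta\,x_{s_i}^\top B_{i+1}\cdots B_nx_t .$$
Each $B_i$ is nonexpansive, so rounding moves each stored vector by at most $\varepsilon/32$ in total.

Apply (2) along the sequence $x_t,\ B_nx_t,\ B_{n-1}B_nx_t,\dots$ to obtain $\sum a_i^2\le\eta$. By Hoeffding's inequality, the noise sum exceeds $\varepsilon/4$ in absolute value with probability at most $2T^{-3}$.

The variables $X_i=(x_t^\top Pz^0_{j,i})^2$ are independent. They have mean $\mu=\|P^\top x_t\|^2$ and second moment at most $3\mu^2$. Chernoff's method, with $e^{-s}\le1-s+s^2/2$ for $s\ge0$, shows that their average is below $\mu/4$ with probability at most $e^{-3K/32}\le T^{-3}$. Over all $t$ and $j$, these two failure events add at most 1 to the expected regret.

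**Regret.** Exclude the failure events, and suppose $|\Delta_t|\ge\varepsilon$. If $j_t\ge2$, then $\|P^\top x_t\|\le2(\varepsilon/8+\varepsilon/32)$. The total error is at most $19\varepsilon/32$, so the predicted sign is correct.

If $j_t=1$ and the sign is wrong, then $|x_t^\top Pu|\ge|\Delta_t|/2$. Hence $|\Delta_t|\le4(x_t^\top Pu)^2/\varepsilon$. By (2), these squares sum to at most $1/\eta$ over the updates of layer 1. Over the rounds that reach layer 1, they sum to at most $2/\eta$ in expectation. Therefore $\mathbb E[R_T]\le\varepsilon T_\varepsilon+8/(\eta\varepsilon)+1$.

Finally, the learner stores $J(K+1)$ vectors of norm at most $T+\sqrt d$, and it touches only the coordinates where $x_t$ is nonzero. This gives the memory and time bounds. ∎

## Appendix B: Planting instances that are forgotten

This appendix serves both lower bounds. We may take $d$ and $T$ as large as needed; in Theorem 2 this is done by decreasing $\varepsilon_0$. Fix a learner with $S\le d^2$ bits. Suppose that on every $\varepsilon$-stream it has expected regret at most $T^{0.1}$ and makes at most $Q\le d/\varepsilon^4$ queries in expectation. By (1), we have $S,Q\le T^{0.1}$ and $1/\varepsilon\le T^{0.025}$.

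Let $\ell=\lfloor T^{0.47}\rfloor$. A *phase* consists of $\ell$ blocks of $\ell$ rounds. Our random streams have at most $\varepsilon^{-2}$ phases and are padded to length $T$ with a fixed instance having $\Delta=2\varepsilon$. They are drawn independently of $\omega$. If a norm constraint fails, label means are clipped to $[-1,1]$.

A block is *quiet* if the learner makes no query in it and always predicts $+1$. Otherwise it is *loud*. We use two observations.

**(O1)** Suppose a random stream is, with probability at least $1-1/T$, an $\varepsilon$-stream with all $\Delta_t>0$. Then the expected number of queries is at most $Q+1$, and that of predictions $-1$ is at most $T^{0.125}+1$. By Markov's inequality, there are more than $T^{0.3}$ loud blocks with probability at most $T^{-0.1}$.

**(O2)** For any random stream, the following event has probability below $1/2$: it is an $\varepsilon$-stream, and the learner predicts $+1$ in at least $T^{0.15}/2$ rounds with $\Delta_t<0$. Otherwise some $\varepsilon$-stream would have expected regret at least $\varepsilon T^{0.15}/4>T^{0.1}$.

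Now consider one phase. It starts from a random triple $(\mathcal C,M_1,\theta)$. Here $\mathcal C$ is a *context* containing $\omega$, $M_1$ is the learner's state, and $\theta$ is hidden. Each instance is a function of $\mathcal C$ and a *point* $\xi$. The law of a queried label may depend on $\mathcal C$, $\theta$, the current point and the earlier queries of the phase. We compare two runs.

- In the *plain run*, the points are independent with a law $\mu_{\mathcal C}$. Let $M_b$ be its state at the start of block $b$.
- In the *planted run*, each block is independently *marked* with probability $\pi=T^{0.15}/\ell$. In a marked block, one uniformly chosen point is replaced by an independent draw from a law $\nu_{\mathcal C,\theta}$.

By Chebyshev's inequality, at least $T^{0.15}/2$ blocks are marked with probability at least $1-4T^{-0.15}$. The runs *agree* if every marked block is quiet in both, and they coincide on every unmarked block. Let $\xi^*$ be a further draw from $\nu_{\mathcal C,\theta}$, independent of the plain run given $(\mathcal C,\theta)$.

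**Lemma 1** *Let $E_1\supseteq\dots\supseteq E_\ell$ be events, with $E_b$ determined by the initial triple and the plain run before block $b$. Suppose that for every $b$ and every $F\ge0$,*
$$\mathbb E\big[\mathbb 1[E_b]\,F(\mathcal C,M_b,\xi^*)\big]\le T^{0.02}\sup_{\mathcal C,M}\|F(\mathcal C,M,\cdot)\|_{L^2(\mu_{\mathcal C})}.\tag{3}$$
*Then the runs can be coupled so that the following has probability at most $T^{-0.01}$: $E_\ell$ holds, the plain run has at most $T^{0.3}$ loud blocks, and the runs do not agree.*

*Proof* Fix a block $b$, a context, and a state $M$ at the start of the block. Let $O$ be the final state if the block is quiet, and $\bot$ otherwise. Then $O$ is a function of the points $\xi_1,\dots,\xi_\ell$ of the block, because any query makes $O=\bot$. In a plain block the points are independent, so
$$\sum_iI(O;\xi_i)\le H(O)\le2S .$$
Let $F_b(\mathcal C,M,\xi)$ be the average over $i$ of the total variation distance between the law of $O$ and its law when $\xi_i$ is replaced by $\xi$. Pinsker's inequality gives $\|F_b(\mathcal C,M,\cdot)\|^2_{L^2(\mu_{\mathcal C})}\le S/\ell$.

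Build the two runs block by block. While they agree, they have the same state and the same past queries. In an unmarked block, give them the same points and labels. In a marked block, couple the two values of $O$ optimally, and draw each block from its conditional law given its own $O$. Agreement ends only if these values differ or the plain block is loud. After that, continue the runs independently. Each run has the correct law, and the marks are independent of the plain run.

The probability that $E_b$ holds and agreement ends at block $b$ through different values of $O$ is at most $\pi\,\mathbb E[\mathbb 1[E_b]F_b(\mathcal C,M_b,\xi^*)]$. The probability that one of the first $\lfloor T^{0.3}\rfloor$ loud blocks of the plain run is marked is at most $\pi T^{0.3}$. By (3), the total is at most
$$T^{0.17}\sqrt{S/\ell}+\pi T^{0.3}\le T^{-0.01}.\qquad∎$$

## Appendix C: Proof of Theorem 2

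### C.1 The streams

Set
$$k=\big\lceil\max\{2^{12}\varepsilon^2d,\ \sqrt S/8\}\big\rceil,\quad m=\Big\lfloor\frac d{4k}\Big\rfloor,\quad\rho=32\varepsilon\sqrt{d/k},\quad q=\Big\lfloor\frac{10^{-10}d}{\varepsilon^2}\Big\rfloor .$$
Then $k\le d/4$, $S\le64k^2$, $1\le m\le\varepsilon^{-2}$ and $\rho\le1/2$. The product $mq$ has the order claimed in the theorem. We assume $Q\le mq/1000$ and derive a contradiction.

Draw a uniformly random orthogonal decomposition $\mathbb R^{d-1}=U_0\oplus W_1\oplus\dots\oplus W_m$ with $\dim W_j=k$. Let $U_j=U_{j-1}\oplus W_j$, so that $\dim U_j\ge d/2$. In phase $j$, the points have law $N(0,\Pi_{U_j})$ and the instances are
$$x=\big(1/2,\ \xi/(2\sqrt d)\big).$$

The *null stream* has target $(4\varepsilon,0)$, so every $\Delta_t$ equals $2\varepsilon$. Write $\mathbb P_0$ for its law. By (O1), some phase $j$ has at most $q/500$ expected queries. Fix this phase, and put $U=U_j$, $W=W_j$ and $\mathcal C=(\omega,U)$.

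For the *alternative stream*, draw $g\sim N(0,\Pi_W)$, set $\theta=(W,g)$, and use the target $(4\varepsilon,\ g/(2\sqrt k))$. Then
$$\Delta=2\varepsilon+s(\xi),\qquad s(\xi)=\frac{g^\top\xi}{4\sqrt{dk}} .$$
The earlier phases are unchanged, since $g\perp U_{j-1}$. In particular, $g$ is independent of $(\mathcal C,M_1)$ given $W$. Phase $j$ is a planted run, followed by padding. A planted point is
$$\xi^*=(\Pi_U-\Pi_W)\zeta+\sqrt{1-\rho^2}\,\Pi_W\zeta-\rho g,\qquad\zeta\sim\gamma .$$
Given $U$ and $W$, it has the same law as an ordinary point.

The following *regularity conditions* hold with probability at least $0.99$:

- $k/2\le\|g\|^2\le2k$;
- all points have squared norm at most $3d$;
- $|s|\le\sqrt{L/d}$ at all ordinary points and at all the vectors $\zeta$.

Since $\sqrt{L/d}\le\varepsilon$, ordinary points then have $\Delta\ge\varepsilon$. Planted points have $\Delta\le3\varepsilon-\rho\sqrt{k/d}/8=-\varepsilon$. The alternative is then an $\varepsilon$-stream.

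### C.2 Surrogate labels

We first analyze phase $j$ with labels obtained from Gaussian observations. Let $\Phi$ be the standard normal distribution function. Define $\alpha_0$ by $2\Phi(\alpha_0)-1=2\varepsilon$, and let $\kappa=1/(2\Phi'(\alpha_0))\le2$. Since $|\Phi''|\le1/4$, Taylor's formula gives
$$|2\Phi(\alpha_0+\kappa s)-1-(2\varepsilon+s)|\le s^2.\tag{4}$$

Put $\lambda=10^{-9}L/\varepsilon^2$ and $\beta=\lambda/k$. For a queried point $\xi$, let $h=\kappa\xi/(4\sqrt{dk})$. Call the query *informative* if $A+hh^\top\preceq\beta I$, where $A$ is the sum of $hh^\top$ over the earlier informative queries of the phase.

The surrogate label is $\operatorname{sgn}(\alpha_0+o)$. Here $o=h^\top g+Z$ for an informative query and $o=Z$ otherwise, with $Z$ a fresh standard normal variable. Setting $g=0$ recovers the null stream exactly.

Let $\tilde{\mathbb E}$ refer to the plain run with surrogate labels. Let $\mathcal H$ be its record, consisting of $\mathcal C$, $M_1$, the points and the queried labels.

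**Lemma 2** *Let $\chi(\rho)=\exp\big(5000(\beta^2+2\beta\rho^2)k^2/d\big)$. For every $F\ge0$,*
$$\tilde{\mathbb E}F(\mathcal H,\xi^*)\le\sqrt{\chi(\rho)\,\mathbb E_0F(\mathcal H,\xi)^2},$$
*where $\xi$ is a fresh ordinary point. If $F$ depends only on $\mathcal H$, then $\chi(\rho)$ may be replaced by $\chi(0)$.*

*Proof* Condition on $\mathcal C$ and work inside $U$. Enlarge the record by the observations $o$ and by one final observation
$$o_+=(\beta I-A)^{1/2}g+Z_+,\qquad Z_+\sim N(0,I),$$
where $A$ has its final value. Given $M_1$, for each fixed $g\in U$, the likelihood ratio of the enlarged record against $g=0$ is
$$\exp\Big(\sqrt\beta\,g^\top V-\frac\beta2\|g\|^2\Big),\qquad \sqrt\beta\,V=\sum_{\text{informative}}o\,h+(\beta I-A)^{1/2}o_+ .\tag{5}$$
This ratio has null expectation 1 for every $g$. Hence $V$ is standard Gaussian under $\mathbb P_0$ given $M_1$, however the queries were chosen.

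Expression (5) is also the density of $N(\sqrt\beta g,I)$ with respect to $\gamma$, evaluated at $V$. Multiply it by the density of $\xi^*$ with respect to $\gamma$, and average over $g\sim N(0,\Pi_W)$. The result is the density $\Lambda_W(V,\xi^*)$, with respect to $\gamma$, of
$$N(0,\ I+\Gamma\otimes\Pi_W),\qquad\Gamma=\begin{pmatrix}\beta&-\rho\sqrt\beta\\-\rho\sqrt\beta&0\end{pmatrix}.$$
The likelihood ratio of the enlarged record and the extra point is therefore the average of $\Lambda_W$ over the law of $W$ given $M_1$.

Let $\psi=\operatorname{tr}\Gamma^2=\beta^2+2\beta\rho^2$. Our assumptions give $\psi\le1/2$. Gaussian integration yields
$$\int\Lambda_W\Lambda_{W'}\,d\gamma=\det(I-\Gamma^2\otimes\Pi_W\Pi_{W'})^{-1/2}\le e^{\psi X},\qquad X=\operatorname{tr}(\Pi_W\Pi_{W'}).$$
The inequality uses $(1-z)^{-1/2}\le e^z$ for each eigenvalue $z\in[0,1/2]$. So the second moment of the likelihood ratio is at most $\mathbb Ee^{\psi X}$, where $W$ and $W'$ are independent copies given $M_1$.

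Suppose first that $W'$ is fixed and $W$ is uniform. Realize $W$ as the column space of a standard Gaussian matrix $G$ with $k$ columns, and write $G=O(G^\top G)^{1/2}$. The two factors are independent, so rotation invariance gives $\mathbb E[G\mid O]=c_0O$ for a scalar $c_0$. By Claim 1, $c_0\ge\sqrt{d/2}-\sqrt{d/4}\ge\sqrt d/5$. Since $X=\|\Pi_{W'}O\|_F^2$, Jensen's inequality gives
$$\mathbb Ee^{dX/100}\le\mathbb Ee^{\|\Pi_{W'}G\|_F^2/4}=2^{k^2/2}.$$

We now use the memory bound. Given $\mathcal C$, the subspace $W$ is uniform in $U$. For each state $M$, the measure $\mathbb P(M_1=M,\ W\in\cdot)$ is thus dominated by the uniform law. Summing over the $2^S$ states, the conditionally independent copies satisfy
$$\mathbb Ee^{dX/100}\le2^{S+k^2/2}\le e^{50k^2}.$$
By Jensen's inequality, $\mathbb Ee^{\psi X}\le(e^{50k^2})^{100\psi/d}=\chi(\rho)$. The Cauchy–Schwarz inequality proves the first statement. The same argument with $\rho=0$ proves the second. ∎

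### C.3 Completing the proof

With our parameters,
$$\chi(0)=e^{5000\lambda^2/d}\le2,\qquad\chi(\rho)=\chi(0)\,e^{5000\cdot2048\,\lambda\varepsilon^2}\le T^{0.04}.$$
So (3) holds for surrogate labels, with every $E_b$ equal to the whole space.

Under $\mathbb P_0$, the phase has more than $q$ queries or more than $T^{0.3}$ loud blocks with probability at most $1/500+T^{-0.1}$. By Lemma 2, this event has probability at most $0.07$ in the plain run with surrogate labels.

Apply Claim 1 to each of the at most $T^q$ sets of $q$ points in the plain run. With probability at least $1-1/T$, all these sets satisfy
$$\Big\|\sum hh^\top\Big\|_{\rm op}\le\frac{\big(\sqrt d+\sqrt q+\sqrt{2(q+1)L}\big)^2}{4dk}\le\frac{3d+15qL}{4dk}\le\beta .$$
The last step uses $\lambda\ge2$. On this event the first $q$ queries are all informative.

Let $\mathcal G$ be the following event for the planted run:

- the regularity conditions hold;
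- at least $T^{0.15}/2$ blocks are marked, and all marked blocks are quiet;
- there are at most $q$ queries in the phase, and all are informative.

By Lemma 1 and the bounds above, $\mathcal G$ has probability at least $0.9$ with surrogate labels.

It remains to restore the true labels. Consider a hybrid rule. It gives true labels to those of the first $q$ queries that are informative and have $|s|\le\sqrt{L/d}$, and surrogate labels to all others. By (4), each changed label adds at most $2L^2/d^2$ to the divergence from the surrogate run. The total is at most $2qL^2/d^2\le10^{-9}$. By Pinsker's inequality, $\mathcal G$ has probability at least $0.8$ under the hybrid rule.

On $\mathcal G$, the hybrid rule answers every query with a true label. So $\mathcal G$ has the same probability under the true label law. This contradicts (O2). ∎

## Appendix D: Proof of Theorem 3

Fix an integer $p$ with $p+2\ge\max\{8B,8/\alpha\}$, and let $\delta=1/(24p(p+2))$. If $\varepsilon\ge d^{-1/5}$, Theorem 2 already gives $Q(S)\ge cd/\varepsilon^4$. So assume $\varepsilon<d^{-1/5}$, and suppose $Q\le d/\varepsilon^{4-\alpha}$. Asymptotic notation refers to $d\to\infty$ with $p$ fixed. Set
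$$m=\lfloor\varepsilon^{-2/(p+2)}\rfloor,\quad k=\Big\lfloor\frac d{4pm}\Big\rfloor,\quad r=m^{-1/(2p)},\quad D=m^{1+1/(4p)},$$
$$\sigma=(r/m)^{p/2},\qquad\rho=64\varepsilon/\sigma,\qquad q=d/(2^{14}\varepsilon^2L).$$
Then $m\to\infty$, $m\le d^{1/4}$, $d^\delta\le m^{1/(8p)}$, $\varepsilon^\alpha\le m^{-4}$ and $\rho^2=\Theta(m^{-3/2})$. It follows that
$$Dr+\frac{D^2}k=o(m),\quad\frac{S+m}k=o(D),\quad D\rho^2=o(1),\quad\sigma\sqrt{L/d}\le\varepsilon,\quad\frac{Q+1}{m^p}=o(q).\tag{6}$$

### D.1 The stream

Take a complete $m$-ary tree of depth $p$, whose $m^p$ leaves are called *active*. Add to every internal node $v$ a last child $v(m+1)$, which is an inactive leaf. Give all leaves independent standard Gaussian vectors $g_v\in\mathbb R^{d-1}$. At an internal node, put
$$g_v=\sqrt{r/m}\sum_{i=1}^mg_{vi}+\sqrt{1-r}\,g_{v(m+1)} .$$
Every $g_v$ is then standard Gaussian.

We hide each $g_v$ in a subspace. Draw a uniform unit vector $a_v\in\mathbb R^k$ and a standard Gaussian $(d-1)\times k$ matrix $G_v'$, independently of everything else. Set
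$$G_v=g_va_v^\top+G_v'(I-a_va_v^\top).$$
Then $G_v$ is standard Gaussian, it is independent of $a_v$, and $G_va_v=g_v$. We call the joint law of all these variables the *prior*.

The context $\mathcal C_v$ of a node consists of:

- the string $\omega$;
- the vectors $g$ of the left siblings of $v$ and of its ancestors;
- the matrices $G$ of the right siblings of $v$ and of its ancestors.

Let $v$ be an active leaf. Let $U_v$ be the orthogonal complement of the columns of the matrices in $\mathcal C_v$. Its codimension is at most $pmk\le d/4$. Expanding along the path to $v$ gives
$$g_{\rm root}=w_v+\sigma g_v+(\text{a vector orthogonal to }U_v),$$
where $w_v$ is the contribution of the left siblings. Both $w_v$ and $U_v$ are determined by $\mathcal C_v$.

The target is $u=(1/2,\ g_{\rm root}/(2\sqrt d))$. The stream has one phase for each active leaf, from left to right. In phase $v$, the points have law $N(0,\Pi_{U_v})$ and
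$$x=\Big(4\varepsilon-\frac{w_v^\top\xi}{4d},\ \frac\xi{4\sqrt d}\Big),\qquad\text{so that}\qquad\Delta=2\varepsilon+\frac{\sigma g_v^\top\xi}{8d}.$$
With probability at least $1-1/T$, all the vectors $g_{\rm root},g_v,w_v,\xi$ have squared norm at most $3d$, and
$$|\Delta_t-2\varepsilon|\le\sigma\sqrt{L/d}\quad\text{for all }t.\tag{7}$$
By (6), observation (O1) applies.

### D.2 The learner knows little about the next vector

Let $M^v$ be the learner's state just before the first phase in the subtree of $v$. The earlier phases depend on the variables strictly below $v$ only through $g_v$. Hence the run inside the subtree is generated from $(\mathcal C_v,M^v,g_v)$ by a fixed Markov kernel. This kernel draws the variables below $v$ from the prior given $g_v$, and then runs the phases.

Call a law of $(\mathcal C_v,M^v,g_v)$ *flat* if the conditional density of $g_v$ given $(\mathcal C_v,M^v)$, with respect to $\gamma$, is at most $e^D$. Let $e_v$ be the total variation distance from the true law to the set of flat laws. At the root, $e_v=0$.

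**Lemma 3** *Uniformly over internal nodes $v$, we have $\frac1m\sum_{i=1}^me_{vi}\le e_v+o(1)$.*

*Proof* A Markov kernel does not increase total variation. It therefore suffices to start from a flat law at $v$ and to bound the average by $o(1)$. Write $G_i,a_i$ for $G_{vi},a_{vi}$, and let
$$Y=(G_1,\dots,G_{m+1},a_1,\dots,a_m).$$

*Step 1: $Y$ has small divergence from its prior.* Condition on $(\mathcal C_v,M^v)$, and let $f\le e^D$ be the density of $g_v$. With respect to its prior, $Y$ has density
$$\mathbb E_a\,f\Big(\sqrt{r/m}\sum_{i\le m}G_ia_i+\sqrt{1-r}\,G_{m+1}a\Big),$$
where $a$ is a uniform unit vector. For two fixed values $a,a'$, the arguments of $f$ are, under the prior, standard Gaussian vectors with correlation $\tau=r+(1-r)a^\top a'$. By Claim 2, the expected product of the two values of $f$ is at most $\|f\|^2_{1+|\tau|}\le e^{2D|\tau|}$.

Independent uniform unit vectors satisfy $\mathbb Ee^{ta^\top a'}\le e^{t^2/(2k)}$. So the density of $Y$ has second moment at most $2e^{2Dr+2D^2/k}$. The divergence of $Y$ from its prior is at most the logarithm of this moment, namely
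$$D'=\ln2+2Dr+2D^2/k=o(m).$$

*Step 2: a typical $a_i$ is nearly independent of the past.* By the chain rule,
$$\sum_{i=1}^m\mathbb E\,\mathrm{KL}\big(\text{law of }a_i\text{ given }\mathcal C_v,M^v,G_1,\dots,G_{m+1},a_1,\dots,a_{i-1}\ \big\|\ \text{uniform}\big)\le D'.$$
The triple $(\mathcal C_{vi},M^{vi},G_i)$ is generated from the conditioning variables in the $i$th term and from fresh randomness. Replace $a_i$ by an independent uniform vector. By Pinsker's inequality, this changes the law of $(\mathcal C_{vi},M^{vi},G_ia_i)$ by at most $\sqrt{D'/m}=o(1)$ in total variation, on average over $i$.

*Step 3: the memory is shared among $k$ directions.* The context $\mathcal C_{vi}$ is a function of $\mathcal C_v$ and of components of $Y$ other than $G_i$. Since the prior of $Y$ is a product law, the expected divergence of $G_i$ given $\mathcal C_{vi}$ from the standard Gaussian law is at most $D'$. Conditioning also on $M^{vi}$ adds at most $S$.

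For any orthonormal basis $b_1,\dots,b_k$, the vectors $G_ib_1,\dots,G_ib_k$ are independent under the standard Gaussian law. Their divergences from $\gamma$ therefore sum to at most that of $G_i$. Average over a uniformly random basis and use convexity. With $a_i$ replaced as in Step 2, this gives
$$\mathbb E\,\mathrm{KL}\big(\text{law of }G_ia_i\text{ given }\mathcal C_{vi},M^{vi}\ \big\|\ \gamma\big)\le\frac{S+D'}k=o(D).$$

*Step 4: truncation.* A law with density $f$ and divergence $t$ from $\gamma$ satisfies $\int f(\ln f)_+\,d\gamma\le t+1$. So it gives mass at most $(t+1)/(D-1)$ to the set $\{f>e^{D-1}\}$. Remove this mass and redistribute it according to $\gamma$. The new density is at most $e^{D-1}+1\le e^D$. By Step 3, the expected mass moved is $o(1)$. ∎

### D.3 Completing the proof

Apply Lemma 3 at each of the $p$ levels. The average of $e_v$ over the active leaves is then $o(1)$. By (O1) and (6), the average over phases of the expected number of queries is $o(q)$. Markov's inequality gives an active leaf $v$ with $e_v=o(1)$ and with $o(q)$ expected queries.

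Plant in this phase, and pad the stream afterwards. Use $\mathcal C=\mathcal C_v$, $\theta=g=g_v$, and
$$\xi^*=\Pi_{U_v}\big(\sqrt{1-\rho^2}\,\zeta-\rho g\big),\qquad\zeta\sim\gamma .$$
Under the true law, $g$ is independent of $U_v$. So $\xi^*$ has the law of an ordinary point, and $\|\Pi_{U_v}g\|^2\ge d/2$ with probability $1-o(1)$. The tail bound behind (7) also applies to the vectors $\Pi_{U_v}\zeta$. With probability $1-o(1)$, the planted stream is thus an $\varepsilon$-stream in which every planted point has
$$\Delta\le3\varepsilon-\sigma\rho/16=-\varepsilon .$$
By (O2), it remains to show that all marked blocks are quiet with probability $1-o(1)$.

For this purpose we may start the phase from a flat law, with conditional density $f\le e^D$. Doing so changes all probabilities in either run by $o(1)$. In particular, with probability $1-o(1)$, the plain run still satisfies (7), makes at most $q$ queries, and has at most $T^{0.3}$ loud blocks.

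Define a reference law $\mathbb P_0$ as follows. The context, initial state and points keep their law, $g$ is independent of them with law $\gamma$, and all labels have mean $2\varepsilon$. Up to the start of block $b$, the plain run has density
$$\Lambda_b=f(g)\prod_{\text{queries before block }b}\frac{1+y_t\Delta_t}{1+2\varepsilon y_t}$$
with respect to $\mathbb P_0$. Let $E_b$ be the event that $\Lambda_{b'}\le e^{2/\rho^2}$ for all $b'\le b$.

We check (3). Put $\bar\Lambda=\min\{\Lambda_b,e^{2/\rho^2}\}$. Under $\mathbb P_0$, the record of the run is independent of $g$. Condition on this record, and apply Claim 2 to $g$ and $\sqrt{1-\rho^2}\zeta-\rho g$ with exponents $1+\rho^2$ and $2$. This gives (3) with the constant
$$\mathbb E_0\|\bar\Lambda\|_{1+\rho^2}\le\big(\mathbb E_0\bar\Lambda^{1+\rho^2}\big)^{1/(1+\rho^2)}\le e^2\le T^{0.02},$$
where the norm is taken over $g$.

Finally, we bound the probability of $E_\ell$. In the plain run, each label factor of $\Lambda_b$ has conditional expectation
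$$1+\frac{(\Delta_t-2\varepsilon)^2}{1-4\varepsilon^2}\le e^{2(\Delta_t-2\varepsilon)^2}.$$
Apply the maximal inequality for nonnegative supermartingales. With probability at least $1-e^{-1/(2\rho^2)}$, every $b$ satisfies
$$\ln\Lambda_b\le D+\frac1{2\rho^2}+2\sum_{\text{queries}}(\Delta_t-2\varepsilon)^2 .$$
When (7) holds and there are at most $q$ queries, the last term is at most $2q\sigma^2L/d=1/(2\rho^2)$. Since $D\le1/\rho^2$ by (6), the event $E_\ell$ has probability $1-o(1)$.

By Lemma 1, the runs agree with probability $1-o(1)$. All marked blocks are then quiet, which contradicts (O2). ∎
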